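# Least-Cost Equilibria of Turbo Decoding with Arbitrary Constituents and Random Interleavers

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibria of turbo decoding are the critical points of a nonconvex cost function, the Bethe free energy. We study the least cost for $N$ uniform information bits, a fixed number of arbitrary constituents, and independent uniform interleavers. No sparsity, linearity, finite memory or channel symmetry is assumed. We prove that the least cost falls below the true free energy by at most $o(N)$ in mean. After an $\varepsilon$-softening of the messages, the two agree within $O(\varepsilon N)+o(N)$. If the information bits are also sent over a Gaussian channel, the least-cost equilibrium of the unmodified decoder has vanishing bit error rate at every signal strength strictly above one where the optimal decoder does. In the same setting, a vanishing softening and quadratic penalty recover the true posterior marginals, on average over the signal strength. No efficient minimization algorithm is claimed.

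## 1 Introduction

Ikeda, Tanaka and Amari[6] describe turbo decoding as an attempt to marginalize a product of factors, each of which can be handled alone. Their framework makes no use of the internal structure of a factor. They show that the equilibria are critical points of a cost function, which is a Bethe free energy[12], and they estimate the decoding error by a second order expansion. The expansion parameter equals one for the actual posterior, so the question of accuracy is left open. Is some equilibrium right, and does the cost function identify it?

Vontobel[11] studied global minimization of this cost under the name of symbolwise graph-cover decoding. The Bethe approximation is known to bound the partition function from below for log-supermodular models[9] and under a real stability condition[10]. For some sparse random graphs, the limiting entropy is given by a Bethe functional of message *distributions*[3, 5]. Such formulas do not exclude spurious equilibria of lower cost for the word actually received. For dense Gaussian models there are results on the related TAP free energy, at high signal strength[4] or with a spherical prior[13]. All of these use special properties of the factors.

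In this paper the factors are arbitrary, and the interleavers are independent and uniform. We show that no equilibrium has a cost substantially below the true free energy (Theorem 1). The true value is attained after a small softening, which is unnecessary for factors with bounded differences (Theorem 2). With a Gaussian channel for the information bits, minimizing the cost decodes up to the optimal threshold, and a regularized minimizer gives the posterior marginals at most signal strengths (Theorem 3). To our knowledge, no such results were available for general constituents.

The proof has no computation tree to work with. It uses instead a family of shifted copies of the decoders, an idea taken from spatial coupling[5, 7], together with a form of the independence behind density evolution[8]. The entropy accounting adapts the monotonicity of Bowen's $f$-invariant under splittings[2]. Adding Gaussian noise before applying an entropy inequality follows Backhausz and Szegedy[1]. Posterior copies are used to bound a conditional entropy also in [14].

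## 2 Information Geometrical Framework

### 2.1 Equilibria and the Cost Function

Fix $K\ge2$, and consider the distribution
$$p(x)=Z^{-1}\exp(c_1(x)+\cdots+c_K(x)),\qquad x\in\{-1,+1\}^N .$$
The linear term $c_0$ of [6] is absorbed into $c_1$. Let $m=E_px$. The MPM (maximization of the posterior marginals) decoder outputs the signs of $m$. Put
$$\varphi_r(\xi)=\ln\sum_xe^{c_r(x)+\xi\cdot x},\qquad \varphi_0(\theta)=\sum_i\ln2\cosh\theta_i .$$
If $\xi_r$ is the input of decoder $r$, an equilibrium with belief $\eta$, and its cost, are defined by
$$\nabla\varphi_r(\xi_r)=\nabla\varphi_0(\theta)=\eta,\qquad\sum_r\xi_r=(K-1)\theta,\qquad \mathcal F=(K-1)\varphi_0(\theta)-\sum_r\varphi_r(\xi_r).$$

We work in expectation coordinates. Let $h(a)$ be the entropy of a sign with mean $a$. For $\eta\in[-1,1]^N$ define
$$\Phi_r(\eta)=\inf_\xi\{\varphi_r(\xi)-\xi\cdot\eta\}=\max_{q:\,E_qx=\eta}\{H(q)+E_qc_r\},$$
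$$\Psi(\eta)=\sum_r\Phi_r(\eta)-(K-1)\sum_ih(\eta_i).\tag{1}$$
Two properties will be used.

**(C)** For every $i$, the function $\Phi_r(\eta)-h(\eta_i)$ is concave.

**(L)** The function $\Phi_r(\eta)-\sum_ih(\eta_i)$ is $M$-Lipschitz in $\ell^1$, with $M$ independent of $N$.

Property (C) always holds, since $H_q(x\mid x_i)$ is concave in $q$. Property (L) holds if flipping one bit changes $c_r$ by at most $2M$, since then $|\operatorname{atanh}\partial_i\varphi_r(\xi)-\xi_i|\le M$.

When the $c_r$ are finite, this last bound holds with some $M$ for each $N$, so the maximizers of $\Psi$ are interior. Differentiating (1) shows that its critical points are the equilibrium beliefs, and that $\Psi=-\mathcal F$ there. Thus *the maximizers of $\Psi$ are the least-cost equilibria*. When $c_r$ takes the value $-\infty$, we take this as the definition.

### 2.2 The Case of Random Interleavers

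Let the transmitted word $x^*$ be uniform, and let $\pi_1,\dots,\pi_K$ be independent uniform permutations. Given these, the received words $y_r$ are independent with densities $W_r(y_r\mid\pi_rx^*)$. Each $W_r$ is any channel with input $\{-1,+1\}^N$, and includes the encoder. It may depend on $N$ arbitrarily.

Decoder $r$ has the data $A_r=(\pi_r,y_r)$, and $A=(A_1,\dots,A_K)$. Let $P_r$ be the density of $y_r$. Then $p$ is the posterior for
$$c_r(x)=\ln\frac{W_r(y_r\mid\pi_rx)}{P_r(y_r)}.\tag{2}$$
The law of $A$ has density $2^{-N}Z$ with respect to the product of its marginals. Hence the KL-divergence between the two, called the total correlation, is
$$\mathrm{TC}(A)=E\ln Z-N\ln2\le KN\ln2.\tag{3}$$

The decoder may assume other channels $W'_r$ in the numerator of (2). We denote the resulting functions by $c_r'$ and $\Psi'$. They satisfy
$$Ee^{c'_r(x)}\le1\quad\text{for each }x.\tag{4}$$

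The *$\varepsilon$-softening* of a channel, for $0<\varepsilon\le1/2$, flips each input bit with probability $\varepsilon$ before transmission. It lowers $c_r$ by at most $2\varepsilon N$ and ensures (L). It is implemented with the original constituent decoder, by multiplying the hyperbolic tangents of its incoming and outgoing messages by $1-2\varepsilon$. We write $\Psi^\varepsilon$ for (1) with $c_2,\dots,c_K$ softened, and $\Psi^0=\Psi$.

### 2.3 Labelings and Extrinsic Messages

The rest of Section 2 uses only two properties of $A$: its law is invariant under relabeling the $N$ sites, and $\mathrm{TC}(A)=O(N)$. Limits in $N$ are taken along a free ultrafilter. Since the ultrafilter is arbitrary, the final bounds hold for ordinary limits.

A *vector* is a sequence of random vectors indexed by the sites, with uniformly bounded entries. Its joint law with the data and the other vectors is required to be invariant under relabeling. A *labeling* is defined in the same way, with entries in a fixed finite set.

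Let $o$ be a uniform site. The limiting joint law of the entries at $o$ of countably many vectors defines the *site space*. We write $H,I$ for limiting entropy and information at the site $o$. We write $\mathsf H,\mathsf I$ for the limits of $1/N$ times the entropy and information of whole labelings. Conditioning on data always includes conditioning on $o$.

Let $\Theta$ be the joint empirical law of the labelings under discussion. It has entropy $O(\ln N)$, and given $\Theta$ all arrangements are equally likely. Hence
$$\mathsf H(U\mid V)=H(U\mid V,\Theta).\tag{5}$$
Put $D=\lim\mathrm{TC}(A)/N$ and $D(U)=\lim\mathrm{TC}(A\mid U)/N\ge0$. The chain rule gives
$$\sum_r\mathsf H(U\mid A_r)-(K-1)\mathsf H(U)=\mathsf H(U\mid A)-D+D(U).\tag{6}$$

Let $R$ be an independent random set containing each site with probability $1-\delta$. For a labeling $U$ and a vector $X$, put
$$X_i^\delta=E[X_i\mid A_r,R,U_{R\setminus i}].$$
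The limit of $E(X^\delta_o)^2$ increases as $\delta\downarrow0$. So the estimates from two independent sets with small erasure rates are both close in mean square to the estimate from their union. Averaging over $R$, and letting $\delta\to0$ slowly with $N$, gives a vector $\hat X$ which is a function of $(A_r,U)$ and satisfies
$$\lim_{\delta\to0}\lim_NE(X_o^\delta-\hat X_o)^2=0.$$

A *message* of decoder $r$ based on $U$ is a labeling $1\{\hat X_i>a\}$, where $a$ is not an atom of $\hat X$ on the site space. A message is *predictable*: its value at $o$ can be guessed from $(A_r,R,U_{R\setminus o})$, with a limiting error probability that vanishes as $\delta\to0$.

### 2.4 Coupled Exchange of Messages

Let $\eta$ be a labeling with values in $[-1,1]$. Let $T$ be a sitewise function of $(\eta,\nu)$, where $\nu$ is an i.i.d. labeling independent of $(A,\eta)$. Fix an integer $w\ge1$, and take independent offsets $\omega_{ri}$, uniform on $\{1,\dots,w^2\}$.

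We construct countable families $\mathcal B_r(z)$ of messages of decoder $r$, increasing in $z\in\mathbb Z$. A family is identified with the $\sigma$-field it generates on the site space. A random index is read site by site, so that $\mathcal B_r(s-\omega_r)$ consists of the labelings $B\,1\{\omega_r=a\}$ with $B\in\mathcal B_r(s-a)$. Put
$$\mathcal S(s)=\{\,\omega;\ T\text{ if }s\ge0;\ \mathcal B_1(s-\omega_1),\dots,\mathcal B_K(s-\omega_K)\,\}.$$
Let $\mathcal S_r(s)$ be this family with $\mathcal B_r$ omitted. The input of decoder $r$ at time $z$ is
$$\mathcal I_r(z)=\mathcal S_r\big(w\lfloor(z+\omega_r)/w\rfloor\big).$$

Start with empty families $\mathcal B_r(z)$ and a countable stock of vectors. The stock contains $\eta$ and any vectors prescribed in advance. It is kept closed under products, and contains the indicators of all values of $T$, $\omega$ and the messages.

One step chooses $r$, $z$, a finite tuple $U$ from the current $\mathcal I_r(z)$, a vector $X$ in the stock, and a threshold from a countable dense set of non-atoms. It adds the resulting message to $\mathcal B_r(z')$ for all $z'\ge z$. Enumerate the steps so that every choice is eventually made.

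**Lemma 1.** *Let $U^n$ be increasing tuples exhausting $\mathcal I_r(z)$. Let $V^n$ be increasing tuples of labelings from the stock, generating $\mathcal V$. For $X$ in the stock,*
$$E[X_o\mid V^n_o,A_r,R,U^n_{R\setminus o}]\longrightarrow E[X\mid\mathcal V,\mathcal B_r(z)]$$
*in mean square, as $N\to\infty$, then $\delta\to0$, then $n\to\infty$.*

*Proof.* First omit $V^n$. The first two limits give a $\mathcal B_r(z)$-measurable vector $\hat X^n$. These vectors form a Cauchy sequence, because the conditioning increases with $n$. By predictability, $X-\hat X^n$ is orthogonal to any fixed function of finitely many members of $\mathcal B_r(z)$ once $n$ is large. This identifies the limit.

For a fixed $V$, apply this to $X1\{V=v\}$ and $1\{V=v\}$, and use Bayes' rule. The conditioning increases in both $U^n$ and $V^n$, so their limits may be taken together. $\square$

The next lemma replaces the absence of short loops.

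**Lemma 2.** *On the site space, $(\omega,\nu)$ is independent of $\eta$ and all the messages together.*

*Proof.* Fix a finite initial part of the construction. Let $M_r$ be the tuple of messages made so far by decoder $r$, and let $Y_r=(\omega,\nu,M_{r'}:r'\ne r)$.

Choose a labeling $U^*$ containing $\eta$, with $D(U^*)$ within $\tau$ of the infimum over all such labelings on extensions of the probability space. Only the law of $(A,U^*)$ matters, so we may take this pair independent of $(\omega,\nu)$. Appending $(\omega,\nu)$ leaves $D(U^*)$ unchanged.

Let $U$ consist of $U^*,\omega,\nu$ and the messages so far. By (6), appending a new message $B$ of decoder $r$ lowers $D(U)$ by $\sum_{r'\ne r}\mathsf I(A_{r'};B\mid U)$. Consequently
$$\mathsf I(A_{r'};B\mid U)\le\tau\qquad(r'\neq r).\tag{7}$$

We prove by induction on the steps that, for all $r$, as $\tau\to0$,
$$\mathsf I(A_r;Y_r\mid U^*)\to0,\qquad\mathsf I(M_r;Y_r\mid U^*)\to0.\tag{8}$$
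The first statement implies the second. Indeed, the chain rule in a random order of the sites gives
$$\mathsf H(Y_r\mid A_r,U^*)=\lim_N\int_0^1H\big(Y_{r,o}\mid A_r,U^*,\Theta,R,Y_{r,R\setminus o}\big)\,d\delta ,$$
where the integrand is computed at finite $N$. It increases with $\delta$ and is at most $H(Y_{r,o}\mid U_o^*,\Theta)$. By (5), its limiting deficit at $\delta$ is at most $\mathsf I(A_r;Y_r\mid U^*)/\delta$. The conditioning variables predict $M_{r,o}$, so Fano's inequality yields
$$\mathsf I(M_r;Y_r\mid U^*)\le\mathsf I(A_r;Y_r\mid U^*)/\delta+e(\delta).$$
Here $e(\delta)\to0$ as $\delta\to0$, independently of $U^*$.

The first statement of (8) holds initially. A new message $B$ of decoder $r$ does not change $Y_r$, so both statements persist for $r$. For $r'\ne r$, the first quantity increases by at most
$$\mathsf I(A_{r'};B\mid U)+\mathsf I(M_{r'};B\mid U^*,Y_{r'})\le\tau+\mathsf I(M_r,B;Y_r\mid U^*).$$
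This completes the induction.

Finally, (8) and the chain rule give $\mathsf I(\omega,\nu;U^*,M_1,\dots,M_K)\to0$. Apply (5), noting that the empirical law of $(\omega,\nu)$ has a deterministic limit. $\square$

### 2.5 Two Inequalities

For a $\sigma$-field $\mathcal G$ on the site space, let $\mathfrak h(\mathcal G)=Eh(E[\eta\mid\mathcal G])$. Put
$$\mathcal P=\mathcal S(-w),\qquad\mathcal S_\infty=\bigvee_s\mathcal S(s),\qquad J=\mathfrak h(\mathcal P)-\mathfrak h(\mathcal P,T).$$
Thus $\mathcal P$ is what a site knows just before it receives $T$. The first inequality says that if $T$ is still informative at that point, $\Psi$ can be increased.

**Lemma 3.** *Let $\Psi$ have the form (1), with $\Phi_r$ determined by $A_r$. Suppose that all $\Phi_r$ satisfy (C), and that $\Phi_2,\dots,\Phi_K$ satisfy (L). There is a vector $\bar\eta$, which is a conditional expectation of $\eta$, such that*
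$$\lim\frac1NE[\Psi(\bar\eta)-\Psi(\eta)]\ge J-(K-1)\{\mathfrak h(\mathcal S_\infty)-Eh(\eta)\}-\frac{2K^2}w .$$

*Proof.* For $a\in\mathbb Z^{K+1}$ let
$$\phi(a)=\mathfrak h\big(T\text{ if }a_0\ge0,\ \mathcal B_1(a_1),\dots,\mathcal B_K(a_K)\big).$$
This function decreases in each coordinate. Its total drop is $\Delta=\phi(-\infty)-\phi(+\infty)\le\ln2$. By Lemma 2, $\phi(+\infty)=\mathfrak h(\mathcal S_\infty)$. With $\mathbf 1=(1,\dots,1)$, define
$$\Gamma(a)=\sum_{s\in w\mathbb Z}\{\phi(s\mathbf 1-a)-\phi(s\mathbf 1)\}.$$
The sum converges absolutely by monotonicity. The function $\Gamma$ is increasing, and $\Gamma(a+w\mathbf 1)=\Gamma(a)+\Delta$.

Fix $r$ and a large $L$. Choose nested tuples $U^n(z)$ exhausting $\mathcal I_r(z)$ for $|z|\le L$. Start with the conditional mean $\eta^r$ of $\eta$ given $(A_r,R,U^n(-L)_R)$. For $z=-L+1,\dots,L$, reveal $U^n(z)$ on $R$ one site at a time, updating the conditional mean.

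By (C) and Jensen's inequality, the conditional expected drop of $\Phi_r$ in the step at site $i$ is at least that of $h$ at coordinate $i$, which is nonnegative. Keep only the steps for which $s=z+\omega_{ri}$ belongs to $w\mathbb Z$. In such a step, site $i$ passes from $\mathcal S_r(s-w)$ to $\mathcal S_r(s)$. Before the step, the other sites are revealed at most to time $z$. After it, they are revealed at least to time $z-1$. The final conditional mean has expected $\Phi_r$ at least $E\Phi_r(\eta)$.

Take the limits of Lemma 1, use Lemma 2 to condition on the offsets, and let $L\to\infty$. With $\omega_0=0$ and unit vectors $e_r$, the limit of $E[\Phi_r(\eta^r)-\Phi_r(\eta)]/N$ is at least
$$E\{\Gamma(\omega+w\mathbf 1-we_r)-\Gamma(\omega+e_r)\}\ge\Delta-j_r-\Delta/w,\tag{9}$$
where $j_r=E\{\Gamma(\omega)-\Gamma(\omega-we_r)\}$. Here we used $E\{\Gamma(\omega+e_r)-\Gamma(\omega)\}\le\Delta/w$, which follows by telescoping over $\omega_r$.

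Now pass from $\omega$ to $\omega+w\mathbf 1$ by raising the coordinates in the order $1,\dots,K,0$. Each increment of $\Gamma$ lies in $[0,\Delta]$, and the last has mean $J$. Shifting one offset by $w$ changes its law by $1/w$ in total variation. Therefore
$$\Delta\ge\sum_rj_r+J-K^2\Delta/w .$$
The sum of (9) over $r$ is thus at least $(K-1)\Delta+J-(K^2+K)\Delta/w$.

By Lemmas 1 and 2 and backward martingale convergence, all the $\eta^r$ approach the same variable $\lim_{s\to-\infty}E[\eta\mid\mathcal S(s)]$. The mean of $h$ at this variable is $\phi(-\infty)$. By (L), we may replace every $\eta^r$ by $\bar\eta=\eta^1$ with an arbitrarily small error. Substitution in (1) proves the lemma. $\square$

The second inequality is useful when $T$ is nearly known from $\mathcal P$. Let $x^1,\dots,x^K$ be random sign vectors. Suppose that, given $A$ and all the labelings, they have the same conditional mean, which is itself a labeling. Suppose also that $(A,x^1,\dots,x^K)$ and this mean are independent of $\omega$. We include the mean in $\Theta$. Site entropies involving $x^r$ then do not depend on $r$, and we write $x$ in them. Define
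$$Q(U)=\sum_r\mathsf H(U,x^r\mid A_r,\omega)-(K-1)H(U,x\mid\omega,\Theta).$$

**Lemma 4.** *For every $\tau>0$ there is a labeling $U$, containing $T$ and determined by $(A,T,\omega)$, such that*
$$Q(U)\le Q(\emptyset)+H(T\mid\mathcal P)+\tau .$$

*Proof.* Take labelings $U^s$, $s\in\mathbb Z/L\mathbb Z$, called levels, which are initially empty. Take $L$ copies $(r,z)$ of each decoder. Copy $(r,z)$ sees $A_r$, $\omega$ and the labeling $V_i^{r,z}=U_i^{z+\omega_{ri}}$. Put
$$Q_L=\sum_r\sum_z\mathsf H(V^{r,z},x^r\mid A_r,\omega)-(K-1)\sum_sH(U^s,x\mid\omega,\Theta).$$

Suppose labelings $B^s$ are appended to the levels. The last sum grows by
$$\kappa=\sum_sH(B^s\mid U^s,x,\omega,\Theta).$$
By subadditivity over sites, the sum belonging to each $r$ grows by at most $\kappa$. So $Q_L$ grows by at most $\kappa$.

Say that copy $(r,z)$ *posts* a labeling if it computes it from what it sees, and appends the entry at $i$ to level $z+\omega_{ri}$. This leaves the sum belonging to $r$ unchanged. Hence posting does not increase $Q_L$.

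Consider levels indexed by $\mathbb Z$ for a moment, and suppose that all levels $s\ge0$ contain $T$. Then any member of $\mathcal B_r(z)$ can be computed by any copy $(r,z')$ with $z'\ge z$, after finitely many postings. This follows by induction on the construction. At site $i$, the required input belongs to $\mathcal S_r(s)$ for some $s\le z'+\omega_{ri}$. The earlier messages in it can be posted by the other copies attached to level $z'+\omega_{ri}$.

Choose a finite tuple $P$ from $\mathcal P$ with $H(T\mid P)\le H(T\mid\mathcal P)+\tau/2$. We have shown that there is a $d$ such that, if levels $0,\dots,d$ contain $T$, postings bring $P$ to level $-1$.

Return to $\mathbb Z/L\mathbb Z$, and append $T$ to these $d+1$ levels. For $s=-1,-2,\dots$ in turn, bring $P$ to level $s$ by the translated postings, and then append $T$ to it. When every level contains $T$,
$$Q_L\le LQ(\emptyset)+LH(T\mid P)+(d+1)H(T).$$

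Let $U$ consist of $T$ and all labelings posted so far. Repeat these postings in order, now with every copy of the relevant decoder posting each one. This is possible because at each stage all levels contain $T$ and the earlier postings. At the end every level is equivalent to $U$ given $\omega$, so $Q_L=LQ(U)$. Take $L$ large. $\square$

## 3 The Properties of the Least-Cost Equilibrium

### 3.1 Stability of a Regularized Optimum

We first show that the decoders can remove most of a small Gaussian perturbation of a regularized optimum. This needs a Taylor estimate that is uniform in the dimension.

**Lemma 5.** *Let $\psi:\mathbb R^N\to\mathbb R^N$ be $1$-Lipschitz, and let $\bar\psi(u)=E\psi(u+g')$ with $g'$ standard Gaussian. If $u$ is centered Gaussian with covariance $\Sigma\preceq\kappa^2I$ and $\kappa\le1$, then*
$$E|\bar\psi(u)-\bar\psi(0)-\nabla\bar\psi(0)u|^2\le9\kappa^4N .$$

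*Proof.* Write $u+g'=Sv$, where $S=(I+\Sigma)^{1/2}$ and $v$ is standard Gaussian. Then $\bar\psi(u)=E[\psi(Sv)\mid u]$. Replacing $Sv$ by $v$ costs at most $\kappa^2\sqrt N$ in $L^2$.

The Hermite expansion is $\psi(v)=\bar\psi(0)+\nabla\bar\psi(0)v+\rho(v)$, where $\rho$ has degree at least two and $E|\rho|^2\le N$. The canonical correlations of $u$ and $v$ are at most $\kappa$, so conditioning on $u$ contracts $\rho$ by a factor $\kappa^2$ in $L^2$. Finally $E[v\mid u]=S^{-1}u$, which is within $\kappa^3\sqrt N$ of $u$. $\square$

In this subsection all the $c_r$ are $\varepsilon$-softened, and $A$ is as in Section 2.3. Constants $C$ depend only on $K$ and $\varepsilon$.

Append to $A_1$ an independent vector $f$, uniform on $[-\varepsilon,\varepsilon]^N$. Take the Moreau envelope of $\varphi_r$, and then smooth it:
$$\varphi_r^\circ(\xi)=\min_{\xi'}\Big\{\varphi_r(\xi')+\frac{|\xi-\xi'|^2}{2\varepsilon}\Big\},\qquad\tilde\varphi_r(\xi)=E_{g'}\varphi_r^\circ\big(\xi+\varepsilon g'+f\,1\{r=1\}\big).$$
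Then $|\tilde\varphi_r-\varphi_r|\le3\varepsilon N$, and $\nabla\varphi^\circ_r$ is $1/\varepsilon$-Lipschitz. Moreover
$$|\operatorname{atanh}\partial_i\tilde\varphi_r-\xi_i|\le C,\qquad\partial_{ii}\tilde\varphi_r\le1-(\partial_i\tilde\varphi_r)^2,\qquad\nabla^2\tilde\varphi_r\succeq C^{-1}\operatorname{diag}(e^{-2|\xi_i|}).\tag{10}$$

To see (10), note first that it holds for $\varphi_r$. Given the flipped word, the $x_i$ are independent with fields $\xi_i\pm\frac12\ln\frac{1-\varepsilon}\varepsilon$. The envelope evaluates the gradient at a point within $\varepsilon$ of $\xi$ in each coordinate, and replaces the Hessian $G$ there by $(G^{-1}+\varepsilon I)^{-1}$. Gaussian averaging preserves the second bound by Jensen's inequality. It preserves the other two because $1\pm\tanh a$ and $e^{-2|a|}$ change by at most a factor $e^{2|t|}$ when $a$ is shifted by $t$.

Define $\tilde\Phi_r$ and $\tilde\Psi$ from $\tilde\varphi_r$ as in (1). The first bound of (10) gives (L). The second gives (C), because $G^{-1}\succeq e_ie_i^T/G_{ii}$.

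The function $v(f)=\max\tilde\Psi$ is convex, and $f$ enters $\tilde\Psi$ as $f\cdot\eta$. So the maximizer $\eta^*=\nabla v$ is almost surely unique. It is interior, and $\xi^*_r=-\nabla\tilde\Phi_r(\eta^*)$ satisfies $\sum_r\xi_r^*=(K-1)\operatorname{atanh}\eta^*$. By (10), all entries of $\xi_r^*$ and $\operatorname{atanh}\eta^*$ are bounded by a constant $b$.

With $G_r=\nabla^2\tilde\varphi_r(\xi_r^*)$, the negative Hessian at the optimum is
$$\mathcal H=\sum_rG_r^{-1}-(K-1)\operatorname{diag}\big(1-\eta_i^{*2}\big)^{-1},\qquad0\preceq\mathcal H\preceq CI .$$
By Alexandrov's theorem, $v$ is twice differentiable almost everywhere. For $\lambda>0$ and small $u$, testing $v(f+u)$ at $\eta^*+(\mathcal H+\lambda I)^{-1}u$ shows that $\nabla^2v\succeq(\mathcal H+\lambda I)^{-1}$. Each $\partial_iv$ is increasing in $f_i$ and lies in $[-1,1]$. Integrating over $f$ and letting $\lambda\to0$ gives
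$$E\operatorname{tr}\mathcal H^{-1}\le N/\varepsilon.\tag{11}$$

For small $\gamma>0$, let $\eta$ be $\eta^*$ rounded toward zero to multiples of $\gamma^3$. Let $g$ be a fresh standard Gaussian vector. Let $T$ be $\eta+\gamma g$ rounded to a finite grid, with root mean square error at most $\gamma^3$. Since $\eta$ is finite-valued, $T_i$ depends on $g_i$ only through a finite-valued $\nu_i$. We apply Section 2.4 with $w=\lceil\gamma^{-3}\rceil$.

**Lemma 6.** *For a suitable stock, $I(T;\eta\mid\mathcal P)\to0$ as $\gamma\to0$.*

*Proof.* By (10), the function $\tilde\varphi_r(\xi)+\sum_i(|\xi_i|-b-1)_+^2$ is strongly convex, uniformly in $N$. Let $\Xi_r$ be the inverse of its gradient, with entries clipped to $[-b-1,b+1]$. This map is $C$-Lipschitz and is determined by $A_r$.

Let $\vartheta$ be smooth and compactly supported, and equal to $\operatorname{atanh}$ near $[-\tanh b,\tanh b]$. Fix a constant $a>0$ with $a\mathcal H\preceq I$, and define
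$$\eta^{(0)}=T,\qquad\eta^{(j+1)}=\eta^{(j)}+a\Big\{(K-1)\vartheta(\eta^{(j)})-\sum_r\Xi_r(\eta^{(j)})\Big\}.$$
Put all $\eta^{(j)}$ and $\Xi_r(\eta^{(j)})$ in the stock.

We claim that, in root mean square per site and conditionally on $A$,
$$\eta^{(j)}=\eta^*+\gamma B_jg+O_j(\gamma^2),\qquad B_j=(I-a\mathcal H)^j.\tag{12}$$
This holds for $j=0$. For the induction step put $u=\gamma G_r^{-1}B_jg$. Lemma 5, rescaled and applied to $\nabla\varphi^\circ_r$, gives
$$\nabla\tilde\varphi_r(\xi_r^*+u)=\eta^*+\gamma B_jg+O(\gamma^2).$$
The penalty and the clipping act only where $|u_i|>1$, and contribute $O(\gamma^2)$. The Lipschitz bound then gives $\Xi_r(\eta^{(j)})=\xi_r^*+u+O_j(\gamma^2)$. A scalar Taylor expansion of $\vartheta$ completes the induction.

Since $(1-t)^{2j}\le1/(2jt)$ for $0<t\le1$, equations (11) and (12) imply
$$E|\eta^{(j)}-\eta|^2/N\le C\gamma^2/j+O_j(\gamma^4).\tag{13}$$

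Each $\eta^{(j)}$ is $\mathcal S_\infty$-measurable. Indeed, suppose this holds for $j$. For large $z$, decoder $r$ can approximate $\eta^{(j)}$ in mean square from $A_r$ and a tuple of $\mathcal I_r(z)$ observed on $R$, because its own messages are predictable. It can therefore approximate $\Xi_r(\eta^{(j)})$. By Lemma 1, that vector is $\mathcal S_\infty$-measurable too.

The second derivative of $h$ is bounded on $[-\tanh b,\tanh b]$. So (13), with $j$ arbitrarily large, gives
$$\mathfrak h(\mathcal S_\infty)-Eh(\eta)=o(\gamma^2).$$
Apply Lemma 3 to $\tilde\Psi$. Its left side is at most $C\gamma^3$, because $\eta^*$ is a global maximizer. Hence $J=o(\gamma^2)$.

Put $\sigma=\operatorname{Var}(\eta\mid\mathcal P)/\gamma^2$. By Lemma 2, given $\mathcal P$, the variable $T$ is still a rounded Gaussian observation of $\eta$. Comparison with the best linear estimator, together with $h''\le-1$, gives
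$$2J\ge\gamma^2E\frac{\sigma^2}{1+\sigma}-O(\gamma^4).$$
The Gaussian capacity bound and $\ln(1+\sigma)\le\sigma/\sqrt{1+\sigma}$ now yield
$$I(T;\eta\mid\mathcal P)\le\tfrac12E\ln(1+\sigma)\le\tfrac12\big(2J/\gamma^2+O(\gamma^2)\big)^{1/2}\to0.\qquad\square$$

### 3.2 Lower Bound on the Cost

In the following theorem $Z$ is the true partition function, whatever channels the decoder assumes.

**Theorem 1.** *In the model of Section 2.2, for arbitrary true channels $W_r$ and assumed channels $W'_r$,*
$$E\big(\max\Psi'-\ln Z\big)_+=o(N).$$
*The bound is uniform over all these channels. In particular it holds for $\Psi'=\Psi$.*

*Proof.* It suffices to treat an arbitrary sequence of channels. We have $\max\Psi'\le\sum_r\ln\sum_xe^{c'_r(x)}$ and $E[1/Z]\le2^{-N}$. Together with (4), these make $(\max\Psi'-\ln Z)_+/N$ uniformly integrable.

So suppose that, along a subsequence, the event $\{\max\Psi'>\ln Z+\alpha N\}$ has probability at least $\alpha>0$. Condition on this event, which is invariant under relabeling. Compare the conditioned law with the product of the original marginals, as in (3). This gives
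$$D\le\lim\frac1NE\ln Z-\ln2.\tag{14}$$
Here and below, expectations refer to the conditioned law.

Soften all the assumed channels with $\varepsilon<\alpha/(8K)$. For the rest of this proof, $c_r$ and $\Psi$ denote the softened functions. Construct $\eta$ and $T$ as in Section 3.1. The approximation bounds give
$$\Psi(\eta)\ge\max\Psi'-(8K\varepsilon+C\gamma^3)N.\tag{15}$$

Let $q_r$ attain the maximum defining $\Phi_r(\eta)$. Given everything else, draw $x^r$ from $q_r$. These vectors have the common mean $\eta$, so Lemma 4 applies. Let $U$ be the labeling it provides.

Split each entropy in $Q(U)$ by the chain rule, and use (6) conditionally on $\omega$. Since $\mathsf H(U\mid A,\omega)=H(T\mid\eta)$, we obtain
$$Q(U)\ge H(T\mid\eta)-D+\lim\frac1N\sum_rEH(q_r)-(K-1)\mathfrak h(T).\tag{16}$$
Here $\mathfrak h(T)\le Eh(\eta)+C\gamma^2$.

Next, let $\mu$ be the law of $x^r$. The Gibbs variational inequality gives
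$$\mathsf H(x^r\mid A_r)+\lim\frac1NEc_r(x^r)-\mathsf H(x^r)\le\lim\frac1NE\ln\sum_x\mu(x)e^{c_r(x)}\le0 .$$
The last step uses Jensen's inequality and (4), whose bound becomes $1/\alpha$ after conditioning. Since $\mathsf H(x^r)\le H(x\mid\Theta)\le\ln2$,
$$Q(\emptyset)\le\ln2-\lim\frac1N\sum_rEc_r(x^r).\tag{17}$$

By Lemma 2, $H(T\mid\mathcal P)-H(T\mid\eta)=I(T;\eta\mid\mathcal P)$. Combining Lemma 4 with (14), (16) and (17) gives
$$\lim\frac1NE[\Psi(\eta)-\ln Z]\le I(T;\eta\mid\mathcal P)+C\gamma^2 .$$
By Lemma 6, the right side vanishes as $\gamma\to0$. By (15), the left side is at least $\alpha-8K\varepsilon-C\gamma^3$. This is a contradiction. $\square$

### 3.3 Exactness of the Least Cost

The same two inequalities, applied to the transmitted word, give the opposite bound.

**Theorem 2.** *In the model of Section 2.2, for fixed $0<\varepsilon\le1/2$ and uniformly over the channels,*
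$$E\big|\max\Psi^\varepsilon-\ln Z\big|\le2K\varepsilon N+o(N).$$
*If flipping one bit changes each of $c_2,\dots,c_K$ by at most a fixed constant, this also holds with $\varepsilon=0$.*

*Proof.* Apply Section 2.4 with $\eta=T=x^*$. Then $J=H(T\mid\mathcal P)$ and $\mathfrak h(\mathcal S_\infty)=0$.

Draw $x'$ from the posterior, conditionally independently of $x^*$, and apply Lemma 4 with every $x^r=x'$. The pair $(A,x')$ has the law of $(A,x^*)$, so $D(x')=0$. By (6),
$$Q(\emptyset)=\mathsf H(x^*\mid A)-D,\qquad Q(U)\ge\mathsf H(x^*,x'\mid A)-D=2\mathsf H(x^*\mid A)-D .$$
Hence $J\ge\mathsf H(x^*\mid A)$.

On the other hand,
$$\Psi^\varepsilon(x^*)\ge\ln Z+\ln p(x^*)-2K\varepsilon N.$$
Apply Lemma 3 and let $w\to\infty$ slowly with $N$. This gives a conditional expectation $\bar\eta$ of $x^*$ with
$$E\Psi^\varepsilon(\bar\eta)\ge E\ln Z-2K\varepsilon N-o(N).\tag{18}$$
Combine this with Theorem 1. Under the bounded difference condition, (L) holds without softening. $\square$

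### 3.4 Perturbation Analysis and the Decoding Error

Suppose now that $y_1$ includes $\tilde x=\beta x^*+g$, where $g$ is independent standard Gaussian noise. The other observations remain arbitrary, and do not depend on $\beta$. Maximizers are chosen as measurable functions of the data.

**Theorem 3.** *In the model of Section 2.2 with this Gaussian observation, the following hold.*

*(i) Suppose that the MPM decoder has vanishing bit error rate at $\beta_0>0$. Then for every $\beta>\beta_0$, any least-cost equilibrium of the unmodified turbo decoder has a belief $\eta$ with*
$$E|\eta-x^*|^2=o(N).$$

*(ii) Let $0<\varepsilon\le1/2$, and let $\hat\eta$ maximize $\Psi^\varepsilon(\eta)-\sqrt\varepsilon\,|\eta|^2$. For $0<\beta_1<\beta_2$,*
$$\limsup_{N\to\infty}\int_{\beta_1}^{\beta_2}\frac1NE|\hat\eta-m|^2\,d\beta\le C\varepsilon^{1/4},$$
*where $C$ depends only on $K,\beta_1,\beta_2$.*

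*Proof.* Remove from $\Psi^\varepsilon$ and $\ln Z$ their common constants that depend on $\beta$. The Gaussian observation then contributes $(\beta^2x^*+\beta g)\cdot x$ to $c_1$. With $x^*$, $g$ and the other observations fixed, put $u(\beta)=N^{-1}\ln Z$. For $\varepsilon\ge0$ and $s>0$ let
$$\mathcal N_s=\{\eta:\Psi^\varepsilon(\eta)\ge\ln Z-s^2N\},\qquad\Lambda_s=\frac1N\sup_{\eta\in\mathcal N_s}|x^*\cdot(\eta-m)|,$$
with $\Lambda_s=0$ if the set is empty. Below, $o(1)$ denotes a term that vanishes in mean, uniformly in $\eta$ and $\beta$.

First apply Theorem 1 to a decoder that assumes amplitude $\beta\pm s$ for the same $\tilde x$. This changes $\Psi^\varepsilon(\eta)$ by $\pm s(\tilde x\cdot\eta-\beta N)-s^2N/2$. Hence
$$|\tilde x\cdot\eta/N-\beta|\le3s/2+o(1)\quad\text{on }\mathcal N_s .$$
Also $\tilde x\cdot m/N=E[\tilde x\cdot x^*/N\mid A]=\beta+o(1)$.

Next apply Theorem 1 with true amplitude $\beta\pm s$. Put $k=\beta x^*+\tilde x$. The field changes by $\pm sk+s^2x^*$, so on $\mathcal N_s$,
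$$\pm s\,k\cdot\eta/N\le u(\beta\pm s)-u(\beta)+2s^2+o(1).$$
By Jensen's inequality, the same holds with $m$ in place of $\eta$. Since $\beta x^*=k-\tilde x$, these bounds give
$$\beta E\Lambda_s\le s^{-1}E\{u(\beta+s)+u(\beta-s)-2u(\beta)\}+6s+o(1).\tag{19}$$

(i) Take $\varepsilon=0$ and $s<\beta-\beta_0$. At every amplitude at least $\beta_0$, we have $E\ln p(x^*)=o(N)$ and $E|m-x^*|^2=o(N)$. At these amplitudes, $Eu(\beta)$ therefore equals $\beta^2+o(1)$ plus a term independent of $\beta$. So (19) gives $E\Lambda_s\le8s/\beta+o(1)$.

Because $\Psi(x^*)=\ln Z+\ln p(x^*)$, all maximizers lie in $\mathcal N_s$ with probability tending to one. Let $s\to0$ and use $|\eta-x^*|^2\le2N-2x^*\cdot\eta$.

(ii) Take $s^2=2\sqrt\varepsilon$. The derivative of $Eu$ is bounded by $2|\beta|+1$, so its second difference in (19) has integral $O(s^2)$. Thus
$$\int_{\beta_1}^{\beta_2}E\Lambda_s\,d\beta\le Cs+o(1).\tag{20}$$

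Let $\bar\eta$ be as in (18). By Theorem 1,
$$E(\ln Z-\Psi^\varepsilon(\bar\eta))_+\le2K\varepsilon N+o(N).$$
Markov's inequality and the optimality of $\hat\eta$ put both $\bar\eta$ and $\hat\eta$ in $\mathcal N_s$, except with probability $2K\sqrt\varepsilon+o(1)$. Optimality and Theorem 1 also give
$$E|\hat\eta|^2\le E|\bar\eta|^2+2K\sqrt\varepsilon N+o(N).$$

Both $\bar\eta$ and $m$ are conditional expectations of $x^*$, and $\hat\eta$ is a function of $A$. Hence
$$E|\bar\eta|^2=E\,x^*\cdot\bar\eta,\qquad E|m|^2=E\,x^*\cdot m,\qquad E\,m\cdot\hat\eta=E\,x^*\cdot\hat\eta .$$
Expanding the square, we obtain
$$E|\hat\eta-m|^2/N\le3E\Lambda_s+C\sqrt\varepsilon+o(1).$$
Integrate and apply (20). $\square$

## 4 Discussion

In [6], the error of turbo decoding is traced to a curvature term, through an expansion around the factorizable distributions. The results above need no such expansion. With random interleavers, the least softened cost gives the true free energy per bit as $N\to\infty$ and then $\varepsilon\to0$, whatever the constituents and however strong their interactions.

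Under the Gaussian assumption of Theorem 3, this locates the gap between turbo decoding and optimal decoding. Strictly above the optimal threshold, a correct equilibrium exists and has the least cost. If the iteration converges to a wrong answer there, it has found a more expensive equilibrium.

Several questions remain open. The proof gives no rate for the $o(N)$ terms and no efficient way to find the minimum, and it concerns bit errors rather than block errors. We have not determined whether the softening in Theorem 2, or the penalty in Theorem 3(ii), can be removed in general. Theorems 1 and 2 cover the binary symmetric channel used in [6], but Theorem 3 is proved only with a Gaussian observation of the information bits.
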